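# A short proof of the exact semidefinite reformulation of attitude and spin-rate estimation about a known axis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Saunderson, Parrilo and Willsky showed that maximizing a function that is linear in $R\in SO(d)$ and a trigonometric polynomial of degree at most $T$ in an angle $\omega$ is equivalent to a semidefinite program of size $(T+1)2^{d-1}$. For $d=3$ this solves the joint attitude and spin-rate estimation problem for a satellite with a known spin axis and equally spaced measurements.**

**We give a short, self-contained proof of this theorem, for the same semidefinite program and all $d,T\ge 1$. One eigenvector of a real symmetric pencil takes the place of the matrix Fejér–Riesz theorem and the symmetry reduction. It also yields an optimal spin-rate from an optimal solution of any rank. The connectedness of $SO(d)$ takes the place of its parameterization by the spin group.**

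## I. Introduction

### A. Joint attitude and spin-rate estimation

Given $A_0,A_1,B_1,\dots,A_T,B_T\in\mathbb R^{d\times d}$, consider the non-convex problem

$$\max_{R\in SO(d),\ \omega\in[0,2\pi)}\langle C(\omega),R\rangle,\qquad C(\omega):=A_0+\sum_{t=1}^T\big(A_t\cos t\omega+B_t\sin t\omega\big).\tag{1}$$

With $d=3$ this is Psiaki's problem [2] of estimating the initial attitude $R$ and the rate $\omega$ of a satellite spinning about a known axis, from direction measurements at times $0,\dots,T$.

The first main result of Saunderson, Parrilo and Willsky [1] is an exact reformulation of (1) as a semidefinite program of size $(T+1)2^{d-1}$. It consists of their Propositions 1 and 2 and, for $d=3$, their Theorem 3. We reprove it in full as Theorem 1. Their second result, on relative rotations over trees, is independent of the first and is not revisited.

### B. Earlier proofs and what changes

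The proof in [1] has two substantial ingredients.

The first describes the matrix-valued trigonometric moments by a linear matrix inequality. The argument outlined in [1] uses the matrix Fejér–Riesz theorem and a symmetry reduction, with details deferred to a companion paper [4]. (Our comparison is with that outline, as we have not consulted the full text of [4].) The most elementary alternative we know is the Gram-matrix argument used by Gurvits (see [6]) and, for general pencils, by Chao and Vandenberghe [5]. One factors a positive semidefinite block Toeplitz matrix, constructs a unitary relating two shifts of the factor, and diagonalizes it. This gives a complete decomposition into complex rank-one terms, which must then be converted to the real form needed for (1).

We use the fact that exactness needs only *one* vector of the right form in the range of an optimal matrix. In half-angle coordinates that matrix is real block Hankel, and multiplying it by a suitable eigenvector produces the vector (Lemma 1). The matrix is never factored, no unitary is constructed, and there is no induction or passage from complex to real solutions.

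The second ingredient is the description of $\operatorname{conv}SO(d)$ from [3], which is proved using the spin group. Zhao and Rubin [8] give another proof, using fermionic Gaussian unitaries and the singular-value inequalities for $\operatorname{conv}SO(d)$. We need neither a lift of rotations to the spin representation nor those inequalities. It is enough that a continuous family of projections over $SO(d)\times SO(d)$ has constant rank.

The contribution is this shorter route, and the individual devices have precedents:

- Decompositions of positive semidefinite Hankel matrices, which imply Lemma 1, are known [5], [7]. The pencil in its proof is that of Gaussian quadrature [9] and the matrix pencil method [10].
- The half-angle substitution is a real form of the classical Cayley correspondence between Toeplitz and Hankel matrices (see [11]). The function $\cos+\sin$ is Hartley's kernel [12].
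- The matrices in Section II, and the use of the singular value decomposition with them, come from [3]. The resulting commuting involutions are familiar from free fermions [13], [8].

### C. Notation

We write $\mathcal S^m$ for the real symmetric $m\times m$ matrices, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\otimes$ for the Kronecker product. Throughout, $d,T\ge1$ and $m=2^{d-1}$.

### D. Outline

Section II states the two facts about rotations that we need, and the appendix proves them. Section III sets up the semidefinite program and shows that it is exact.

## II. A quadratic representation of rotations

Following [3], put $\sigma_0=I_2$, $\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix}$, $\sigma_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and, for $1\le i\le d$,

$$\lambda_i=\sigma_1^{\otimes(i-1)}\otimes\sigma_2\otimes\sigma_0^{\otimes(d-i)},\qquad \rho_i=\sigma_0^{\otimes(i-1)}\otimes\sigma_2\otimes\sigma_1^{\otimes(d-i)}.$$

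The $+1$ eigenspace $\mathcal E$ of $\Pi=\sigma_1^{\otimes d}$ is spanned by $m$ coordinate vectors, and we use them to identify $\mathcal E$ with $\mathbb R^m$. Let $\mathcal A:\mathcal S^m\to\mathbb R^{d\times d}$ be the linear map with

$$\mathcal A(qq^T)_{ij}=-q^T\lambda_i\rho_jq\qquad(q\in\mathcal E).$$

When the coordinate vectors are ordered as the columns of $P_{\rm even}$ in [1], this is the map called $\mathcal A_d$ there.

**Proposition 1.**

(a) Every $R\in SO(d)$ equals $\mathcal A(qq^T)$ for some unit vector $q\in\mathbb R^m$.

(b) For every $C\in\mathbb R^{d\times d}$ and unit vector $q\in\mathbb R^m$, there is $R\in SO(d)$ with $\langle C,\mathcal A(qq^T)\rangle\le\langle C,R\rangle$.

*Proof:* See the appendix. ∎

Nothing else about $\mathcal A$ is used. For $d=3$ one may instead let $\mathcal A(qq^T)$ be the matrix of $x\mapsto qx\bar q$ on the imaginary quaternions. This sends the unit sphere of $\mathbb R^4$ onto $SO(3)$, so (a) and (b) are immediate. Section III alone therefore gives the reformulation of size $4(T+1)$ for the satellite problem.

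## III. Joint attitude and spin-rate estimation

### A. The semidefinite program

For $\mathbf X=(X_0,X_1,Y_1,\dots,X_T,Y_T)\in(\mathcal S^m)^{2T+1}$, set $X_{-t}=X_t$, $Y_{-t}=-Y_t$ and $Y_0=0$. Define

$$L(\mathbf X)=\big[X_{j-k}+Y_{j+k-T}\big]_{j,k=0}^T,\qquad K=\{\mathbf X: L(\mathbf X)\succeq0,\ \operatorname{tr}X_0=1\}.$$

The program of [1], which has size $(T+1)m$, is

$$\max_{\mathbf X\in K}\ \ell(\mathbf X),\qquad \ell(\mathbf X):=\langle A_0,\mathcal A(X_0)\rangle+\sum_{t=1}^T\big(\langle A_t,\mathcal A(X_t)\rangle+\langle B_t,\mathcal A(Y_t)\rangle\big).\tag{2}$$

The blocks $(j,k)$ and $(T-j,T-k)$ of $L(\mathbf X)$ have sum $2X_{j-k}$ and difference $2Y_{j+k-T}$. So $L$ is injective and $\operatorname{tr}L(\mathbf X)=(T+1)\operatorname{tr}X_0$. Hence $K$ is compact.

For a unit vector $q\in\mathbb R^m$ and an angle $\omega$, define the *atom*

$$\mathbf X(q,\omega)=(qq^T,\ qq^T\cos\omega,\ qq^T\sin\omega,\ \dots,\ qq^T\cos T\omega,\ qq^T\sin T\omega).$$

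Let $h(\omega),v(\omega)\in\mathbb R^{T+1}$ have entries, for $0\le j\le T$,

$$h_j(\omega)=\cos\big((j-\tfrac T2)\omega\big)+\sin\big((j-\tfrac T2)\omega\big),\qquad v_j(\omega)=\cos^{T-j}(\tfrac\omega2)\,\sin^j(\tfrac\omega2).$$

Since $(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b)$, we have

$$L(\mathbf X(q,\omega))=(h(\omega)\otimes q)(h(\omega)\otimes q)^T.\tag{3}$$

In particular every atom lies in $K$.

### B. One vector in the range

**Lemma 1.** Let $H=[H_{j+k}]_{j,k=0}^T$ be a nonzero positive semidefinite block Hankel matrix with blocks in $\mathcal S^m$. Then its range contains $v(\omega)\otimes q$ for some unit vector $q$ and some $\omega\in[0,2\pi)$.

*Proof:* Consider the symmetric matrices $F=[H_{j+k}]_{j,k=0}^{T-1}\succeq0$ and $G=[H_{j+k+1}]_{j,k=0}^{T-1}$. For $y\in\mathbb R^{Tm}$,

$$z:=H\begin{bmatrix}y\\0\end{bmatrix}=\begin{bmatrix}Fy\\ *\end{bmatrix}=\begin{bmatrix}*\\ Gy\end{bmatrix},\tag{4}$$

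where each $*$ is a single block. If $Fy=0$, the quadratic form of $H\succeq0$ vanishes at $(y,0)$. Then $z=0$, and so $Gy=0$.

If $F=0$, it follows that only the last diagonal block of $H$ is nonzero. The range then contains a vector $(0,\dots,0,q)=v(\pi)\otimes q$.

Otherwise $F$ and $G$, being symmetric and zero on $\ker F$, act on the nonzero space $(\ker F)^\perp$, where $F$ is positive definite. An eigenvector of $F^{-1/2}GF^{-1/2}$ on this space gives $y$ and a real $\tau$ with

$$Gy=\tau Fy,\qquad Fy\ne0.$$

By (4), $z\neq0$ and its blocks satisfy $z_{j+1}=\tau z_j$. So $z$ is a nonzero multiple of $v(\omega)\otimes q$, where $\tan(\omega/2)=\tau$ and $q=z_0/\|z_0\|$. ∎

**Proposition 2.** Every $\mathbf X\in K$ can be written as

$$\mathbf X=\epsilon\,\mathbf X(q,\omega)+(1-\epsilon)\,\mathbf X'$$

with $0<\epsilon<1$, $\|q\|=1$, $\omega\in[0,2\pi)$ and $\mathbf X'\in K$.

*Proof:* By the product-to-sum formulas, each $v_j$ is a linear combination of the cosines and sines of $(k-\frac T2)\omega$ for $0\le k\le T$. These are the functions $\frac12(h_k\pm h_{T-k})$. So $v(\omega)=Nh(\omega)$ for a fixed real square matrix $N$. It is invertible because the functions $v_j=v_0\tan^j(\omega/2)$ are linearly independent. Put

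$$H(\mathbf X)=(N\otimes I_m)\,L(\mathbf X)\,(N\otimes I_m)^T.$$

At an atom, (3) gives $H=v(\omega)v(\omega)^T\otimes qq^T$, which is block Hankel with symmetric blocks. The atoms span $(\mathcal S^m)^{2T+1}$, because the $qq^T$ span $\mathcal S^m$ and the functions $1,\cos t\omega,\sin t\omega$ are linearly independent. By linearity, $H(\mathbf X)$ has this block Hankel form for every $\mathbf X$.

For $\mathbf X\in K$, Lemma 1 applies to $H(\mathbf X)$. Undoing $N$, we find a vector $z=h(\omega)\otimes q$ in the range of $L(\mathbf X)$. A positive semidefinite matrix is positive definite on its range, so $L(\mathbf X)-\epsilon zz^T\succeq0$ for small $\epsilon\in(0,1)$. By (3), $\mathbf X'=(\mathbf X-\epsilon\mathbf X(q,\omega))/(1-\epsilon)$ lies in $K$. ∎

In particular the extreme points of $K$ are atoms, so $K$ is the convex hull of the atoms. This is Proposition 2 of [1]; the argument did not use that $m$ is a power of two.

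### C. Exactness

Let

$$\mathcal M_{d,T}=\{(R,R\cos\omega,R\sin\omega,\dots,R\cos T\omega,R\sin T\omega):R\in SO(d),\ \omega\in[0,2\pi)\}.$$

**Theorem 1.** Let $d,T\ge1$.

1. For all data $A_t,B_t$, problem (1) and the semidefinite program (2), of size $(T+1)2^{d-1}$, have the same optimal value.
2. If $\mathbf X$ is any optimal solution of (2), the angle $\omega$ given by Proposition 2 is optimal for (1), together with any rotation $R$ that maximizes $\langle C(\omega),R\rangle$.
3. The set $\operatorname{conv}\mathcal M_{d,T}$ is the image of $K$ under the map that applies $\mathcal A$ to each component.

*Proof:* On atoms, the objective of (2) is

$$\ell(\mathbf X(q,\omega))=\langle C(\omega),\mathcal A(qq^T)\rangle.$$

By Proposition 1(a), the value of (2) is therefore at least that of (1).

Conversely, let $\mathbf X$ be optimal for (2) and split it as in Proposition 2. Since $\ell(\mathbf X')\le\ell(\mathbf X)$ and $\epsilon>0$, Proposition 1(b) gives

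$$\ell(\mathbf X)\le\ell(\mathbf X(q,\omega))\le\max_{R\in SO(d)}\langle C(\omega),R\rangle.$$

This proves the first two claims. The two sets in the third claim are compact and convex. By the first claim, every linear functional has the same maximum over both, so they coincide. ∎

## IV. Conclusion

The exactness of (2) comes from identity (4): an eigenvector of the pencil $(G,F)$ produces an atom that can be split off from a feasible point, and an atom split off from an optimal point is optimal. The proof is also a recovery procedure. From any optimal $\mathbf X$, form $H(\mathbf X)$ and take $\omega=\pi$ if $F=0$. Otherwise solve $\tan(\omega/2)=\tau$ for any eigenvalue $\tau$ of the pencil on $(\ker F)^\perp$. No uniqueness or rank assumption is needed.

## Appendix

### A. Proof of Proposition 1

For $u\in\mathbb R^d$ write $\lambda(u)=\sum_iu_i\lambda_i$ and $\rho(u)=\sum_iu_i\rho_i$. Using $\sigma_1\sigma_2=-\sigma_2\sigma_1$ in each tensor slot, we see that these matrices are skew-symmetric, anticommute with $\Pi$, and satisfy

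$$\lambda(u)\lambda(w)+\lambda(w)\lambda(u)=\rho(u)\rho(w)+\rho(w)\rho(u)=-2\langle u,w\rangle I,\qquad \lambda(u)\rho(w)=\rho(w)\lambda(u).$$

Hence, for a unit vector $q\in\mathcal E$,

$$\langle\lambda(u)q,\lambda(w)q\rangle=\langle u,w\rangle,\qquad \langle\lambda(u)q,\rho(w)q\rangle=u^T\mathcal A(qq^T)w.\tag{5}$$

Let $U,W\in SO(d)$ have columns $u_k,w_k$, and put $E_k=-\lambda(u_k)\rho(w_k)$. By the relations above, $\Pi,E_1,\dots,E_d$ are commuting symmetric involutions. So, for each diagonal sign matrix $D$,

$$Q_D=\frac{I+\Pi}2\prod_{k=1}^d\frac{I+D_{kk}E_k}2$$

is the orthogonal projection onto $\{q\in\mathcal E:E_kq=D_{kk}q\text{ for all }k\}$. Its trace is an integer depending continuously on $(U,W)$. Since $SO(d)$ is connected, we may compute it at $U=W=I$.

There $E_k$ agrees on $\mathcal E$ with $E_k\Pi=\sigma_0^{\otimes(k-1)}\otimes\sigma_1\otimes\sigma_0^{\otimes(d-k)}$. Exactly one coordinate vector has eigenvalues $D_{11},\dots,D_{dd}$ for these $d$ diagonal matrices, and it lies in $\mathcal E$ if and only if $\det D=1$. Thus $Q_D$ has rank one if $\det D=1$, and rank zero otherwise.

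For all $U,W$, therefore, $\mathcal E$ has an orthonormal basis $(q_D)_{\det D=1}$ with $E_kq_D=D_{kk}q_D$. Multiplying this equation by $\lambda(u_k)$ gives $\rho(w_k)q_D=D_{kk}\lambda(u_k)q_D$. By (5), $U^T\mathcal A(q_Dq_D^T)W=D$, that is,

$$\mathcal A(q_Dq_D^T)=UDW^T\in SO(d).\tag{6}$$

For (a), take $U=R$ and $W=D=I$ in (6).

For (b), take a singular value decomposition of $C$ and move signs into the diagonal factor, so that $C=U\Gamma W^T$ with $U,W\in SO(d)$ and $\Gamma$ real diagonal. Then

$$\langle C,\mathcal A(qq^T)\rangle=q^T\Big(\sum_k\Gamma_{kk}E_k\Big)q.$$

This quadratic form is diagonal in the basis $(q_D)$. Its maximum over unit vectors of $\mathcal E$ is thus attained at some $q_D$, and $\mathcal A(q_Dq_D^T)$ is a rotation by (6). ∎
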